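# Sample size thresholds for Gaussian maximum likelihood estimation under arbitrary sign constraints on the precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski and Hein showed that the Gaussian maximum likelihood estimator exists from two observations, in any dimension $p$, if all partial correlations are constrained to be non-negative. We determine the exact sample size threshold for every model in which each partial correlation is non-negative, non-positive or unconstrained. It equals $p+1$ minus the least dimension in which the prescribed signs can be strictly realized by inner products, and it is NP-hard to compute. It stays bounded as $p$ grows precisely when deleting boundedly many variables leaves an attractive model, up to sign changes.

We also determine the threshold for existence with high probability. Suppose that each variable is exempt from at most $d$ non-negativity constraints and that the eigenvalues of the correlation matrix are at least $\lambda$. If $(d+1)/\lambda$ tends to infinity more slowly than every power of $p$, the worst-case threshold is $(1+o(1))(d+1)\log(p)/\lambda$.

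## 1. Introduction

With fewer observations than variables, the Gaussian likelihood has no maximum unless the precision matrix is constrained. For zero constraints, the number of observations needed for almost sure existence of the maximum likelihood estimator (MLE) is called the maximum likelihood threshold of the graph. It has been bounded by combinatorial, algebraic and rigidity-theoretic methods [3, 4, 6, 9, 20]. Slawski and Hein [16, Theorem 1] found that sign constraints alone can have a comparable effect. If the precision matrix is required to be an $M$-matrix and the sample variances are positive, the MLE exists and is unique unless two variables have sample correlation one. The threshold of this *attractive* model is therefore two. Lauritzen, Uhler and Zwiernik [11] gave a short proof using ultrametrics, and also treated the models obtained by changing the signs of variables [10]. One observation suffices under the further restriction of diagonal dominance [19]. Asymmetric entrywise penalties, with sign constraints as limiting cases, are studied in [12], and risk bounds for the attractive MLE are given in [17].

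As stressed in [16], it is seldom realistic to exclude all negative partial correlations. We therefore ask what becomes of the existence theorem when some constraints are dropped or reversed, and we answer this for every sign pattern. The answer involves a signed minimum rank parameter of the kind studied in [1]; the associated matrix completion problem appears in [18]. We are not aware of an earlier determination of the threshold for general sign patterns, either for almost sure existence or for existence with high probability.

**Outline.** Section 2 gives the exact threshold and its combinatorial consequences. Section 3 treats existence with high probability, and Section 4 is a summary. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors and $\mathbf 1$ for a vector of ones. For an index set $N$, $v_N$ is a subvector of $v$, and $X_N$ consists of the corresponding columns of $X$. Throughout, $p\ge2$.

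## 2. Sign patterns and log-determinant divergence minimization

### 2.1. Problem formulation

Let $X\in\mathbb R^{n\times p}$ have i.i.d. $N(0,\Sigma_*)$ rows, where $\Sigma_*\succ0$ and $\Omega_*=\Sigma_*^{-1}$. Denote the *columns* of $X$ by $x_1,\dots,x_p$, and put $S=X^\top X/n$.

A *sign pattern* $T$ assigns a number $\tau_{jl}=\tau_{lj}\in\{1,-1,0\}$ to each pair $j\ne l$. We call the pair *attractive*, *repulsive* or *free*, respectively. The model is
$$\mathcal M(T)=\{\Omega=(\omega_{jl})\succ0:\ \tau_{jl}\,\omega_{jl}\le0\text{ for all }j\ne l\},$$
and the MLE solves
$$\min_{\Omega\in\mathcal M(T)}\ -\log\det(\Omega)+\operatorname{tr}(\Omega S).\tag{1}$$
The problem of [16] is the case $\tau_{jl}\equiv1$.

Vectors $u_1,\dots,u_p\in\mathbb R^r$ *weakly represent* $T$ if $\tau_{jl}\langle u_j,u_l\rangle\le0$ for all $j\ne l$. They *strictly represent* $T$ if this inequality is strict whenever $\tau_{jl}\ne0$. Let $r(T)$ be the least $r\ge1$ admitting a strict representation, and set
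$$n_0(T)=p+1-r(T).$$

**Theorem 1.** *Let $T$ be any sign pattern.*

*(a) If all principal submatrices of $S$ of order $n_0(T)$ are non-singular, then (1) has a unique minimizer. In particular, this holds almost surely if $n\ge n_0(T)$.*

*(b) If $n<n_0(T)$, then (1) is unbounded from below on a non-empty open set of data matrices, and hence with positive probability for every $\Sigma_*$. Moreover,*
$$\inf_{\Omega_*\in\mathcal M(T)}\mathbf P\big(\text{(1) has a minimizer}\big)=0 .$$

The largest number of pairwise obtuse vectors in $\mathbb R^r$ is $r+1$. The attractive pattern thus has $r(T)=p-1$, and we recover the threshold two of [16]. Without constraints, $r(T)=1$ and we recover the classical threshold $p$.

The substance of the theorem is (a). Existence can be destroyed by a weak representation with many vanishing inner products, and we have to show that these are governed by the strict ones. The general position hypothesis is the one used by Ben-David [3] for graphical models.

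### 2.2. Dimension-free thresholds

Call a triple $\{i,j,l\}$ *frustrated* if $\tau_{ij}\tau_{jl}\tau_{il}\ne1$. Let $\nu(T)$ be the largest number of disjoint frustrated triples. Let $\beta(T)$ be the least number of variables whose deletion leaves no frustrated triple.

**Theorem 2.** *For every sign pattern,*
$$\nu(T)+2\ \le\ n_0(T)\ \le\ \beta(T)+2\ \le\ 3\nu(T)+2 .$$

A pattern on at least three variables has no frustrated triple exactly when sign changes of the variables make it attractive. For $p\ge3$, the models of [11, 16] are therefore the only sign patterns with threshold two. More generally, a sequence of patterns has bounded threshold if and only if $\beta(T)$ is bounded.

### 2.3. Examples

*(1) Attractive model with free pairs.* Let the free pairs be the edges of a non-complete graph $F$, and let all other pairs be attractive. Write $\alpha(F)$ for the independence number and $\bar\chi(F)$ for the least number of cliques partitioning the vertices. An independent set must be represented by pairwise obtuse vectors. Conversely, mapping the cliques of a partition to the vertices of a centred regular simplex gives a strict representation. Hence
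$$p-\bar\chi(F)+2\le n_0(T)\le p-\alpha(F)+2 .$$
For perfect graphs, including all bipartite and chordal graphs, the bounds agree, and the threshold is the vertex cover number plus two. A star of any size requires three observations, while a perfect matching requires $p/2+2$.

*(2) Competing groups.* Let pairs be attractive within groups and repulsive between groups. Two groups have threshold two. With three groups, the frustrated triples are those meeting every group. Theorem 2 then shows that the threshold is the size of the smallest group plus two.

*(3) Hardness.* Divide the variables into two groups, leave the pairs within groups free, and prescribe an arbitrary sign matrix between them. Then $r(T)$ is the least rank of a real matrix with these signs. Deciding whether this rank is at most three is NP-hard [5, Theorem 1.2]; see also [2]. Hence it is NP-hard to decide whether $n_0(T)\ge p-2$. On the other hand, if a greedy maximal family of disjoint frustrated triples has $g$ members, then $g+2\le n_0(T)\le3g+2$.

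## 3. Existence with high probability

The populations used for the last assertion of Theorem 1 are nearly singular. We now show that a lower bound on the eigenvalues can reduce the required sample size from linear to logarithmic in $p$.

The *exception graph* of $T$ joins all pairs that are not attractive. Let $\lambda(\Sigma_*)$ denote the smallest eigenvalue of the correlation matrix of $\Sigma_*$. The sufficient conditions below do not assume $\Omega_*\in\mathcal M(T)$, and they place no bound on the largest eigenvalue.

### 3.1. A finite sample bound

**Proposition 1.** *Suppose that the exception graph has an orientation with all out-degrees at most $d$, and that $\lambda(\Sigma_*)\ge\lambda>0$. If*
$$n\ge1+32(4d+1)\log(2p)/\lambda ,$$
*then (1) has a unique minimizer with probability at least $1-e^{-(n-1)/8}$.*

For example, every forest of exceptions is covered with $d=1$.

### 3.2. The sharp threshold

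The next theorem shows that the order $d\log(p)/\lambda$ is necessary. It also identifies the constant when $d$ bounds the degrees.

**Theorem 3.** *Let $p\to\infty$. Let $d=d(p)\in\mathbb N$ and $\lambda=\lambda(p)\in(0,1]$ satisfy $d\geq 1$, $(d+1)/\lambda\to\infty$ and $(d+1)/\lambda=p^{o(1)}$. Fix $\varepsilon\in(0,1)$ and put*
$$n_*=\frac{(d+1)\log p}{\lambda}.$$

*(a) If $n\ge(1+\varepsilon)n_*$, then (1) has a unique minimizer with probability tending to one. This holds uniformly over all $T$ whose exception graph has maximum degree at most $d$ and all $\Sigma_*$ with $\lambda(\Sigma_*)\ge\lambda$.*

*(b) Let the edges of the exception graph form $\lfloor p/(d+1)\rfloor$ disjoint cliques of size $d+1$. There is $\Omega_*\in\mathcal M(T)$ with $\lambda(\Sigma_*)=\lambda$ such that, if $n\le(1-\varepsilon)n_*$, then (1) is unbounded from below with probability tending to one.*

For $\lambda=1$, the variables in (b) are independent. For $d=1$ and $\lambda\to0$, a perfect matching of exceptions has worst-case threshold $2\log(p)/\lambda$. This should be compared with $p/2+2$ in Example (1), and with two when there are no exceptions.

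Both sufficiency proofs start from the inequality $\mathbf 1^\top\Omega\mathbf 1\ge0$, which also underlies [17, Lemma 9]. Applied column by column, it leads to null space conditions familiar from sparse recovery [7, 14]. For independent variables, the threshold in [7] for such a condition is about $2d\log p$. We gain the factor two by using the symmetry of $\Omega$ to share each constraint between its two endpoints.

## 4. Summary

We have extended the existence theorem of [16] from the attractive model to all sign patterns, with an exact threshold in each case. For sparse exceptions, we have also found the sharp worst-case threshold under an eigenvalue bound.

All our sufficient conditions remain valid when zero constraints are added, as in the re-fitting step of [16], but they need not then be necessary. We have not determined the constant in Theorem 3 when $(d+1)/\lambda$ is bounded or grows like a power of $p$. The results concern existence and uniqueness, and make no claim about estimation error.

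## Appendix A. Proof of Theorem 1

An *obstruction* is a non-zero $\Omega\succeq0$ with $X\Omega=0$ and $\tau_{jl}\omega_{jl}\le0$ for all $j\neq l$. The following criterion is standard; compare [4, Lemma 3.9].

**Lemma A.1.** *If there is an obstruction, (1) is unbounded from below. Otherwise it has a unique minimizer.*

*Proof.* If $\Omega$ is an obstruction, the objective at $I+t\Omega$ tends to $-\infty$ as $t\to\infty$. If there is none, compactness gives $c>0$ such that $\operatorname{tr}(\Omega S)\ge c\operatorname{tr}(\Omega)$ on the closure of $\mathcal M(T)$. The objective is then at least $\sum_j(c\lambda_j-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Omega$. Its sublevel sets are therefore compact, and strict convexity gives uniqueness. ∎

The same proof applies with additional off-diagonal zero constraints. Note that the existence of an obstruction is unaffected by rescaling variables by positive factors. Also, an obstruction remains one when observations are deleted.

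The next lemma turns a weak representation into a strict one. Choosing the vectors one at a time is inspired by the construction of orthogonal representations in [13].

**Lemma A.2.** *Let $u_1,\dots,u_p$ span $\mathbb R^q$, $q\ge1$, and weakly represent $T$. Suppose that every hyperplane through the origin contains $u_j$ for at most $m-1$ indices $j$. Then $r(T)\le m$.*

*Proof.* Order the indices so that any zero vectors come first, and put
$$J_j=\{l<j:\langle u_j,u_l\rangle=0\}.$$
The vectors indexed by $J_j$ span a space of dimension $\rho_j\le q-1$; for $u_j=0$ this follows from the ordering. Together with $q-1-\rho_j$ further members of the family, they span a hyperplane. Thus
$$0\le|J_j|-\rho_j\le m-q .$$
Consequently, there are $b_l\in\mathbb R^{m-q}$ such that
$$\text{the vectors }(u_l,b_l)\in\mathbb R^m,\ l\in J_j,\text{ are linearly independent.}\tag{A.1}$$
Indeed, take $b_l=0$ on a basis chosen among these $u_l$, and distinct coordinate vectors on the rest of $J_j$. Since (A.1) says that some minor is non-zero, it holds for a dense set of choices of $(b_l)$.

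We construct $a_j\in\mathbb R^q$ and $b_j\in\mathbb R^{m-q}$ such that
$$g_{jl}:=\langle a_j,u_l\rangle+\langle u_j,a_l\rangle+\langle b_j,b_l\rangle$$
satisfies $\tau_{jl}g_{jl}<0$ whenever $l\in J_j$ and $\tau_{jl}\ne0$. Suppose this has been done for all indices below $j$. The inequalities obtained so far are strict, so we can perturb $b_1,\dots,b_{j-1}$ to achieve (A.1) while preserving them. The linear system $g_{jl}=-\tau_{jl}$, $l\in J_j$, in the unknown $(a_j,b_j)$ then has full row rank and can be solved. This completes the induction.

For $l\in J_j$, the vectors $(u_j+\epsilon^2a_j,\epsilon b_j)$ and $(u_l+\epsilon^2a_l,\epsilon b_l)$ have inner product $\epsilon^2g_{jl}+O(\epsilon^4)$. All other pairs keep the sign of $\langle u_j,u_l\rangle$ for small $\epsilon>0$. These vectors strictly represent $T$ in $\mathbb R^m$. ∎

**Proof of Theorem 1.** Write $r=r(T)$ and $n_0=n_0(T)$.

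(a) Suppose that $\Omega=U^\top U$ is an obstruction, where $U\in\mathbb R^{q\times p}$ has rank $q\ge1$. The columns $u_j$ of $U$ weakly represent $T$. For $h\ne0$, the vector $U^\top h$ is a non-zero element of $\ker S$, so it has at least $n_0+1$ non-zero entries. Each hyperplane $h^\perp$ thus contains at most $p-n_0-1=r-2$ of the $u_j$. Lemma A.2 gives $r\le r-1$, a contradiction. Now apply Lemma A.1. If $n\ge n_0$, any $n_0$ columns of $X$ are almost surely linearly independent, so the hypothesis holds.

(b) Let the columns of $U\in\mathbb R^{r\times p}$ strictly represent $T$, with $U\ne0$. Then $\dim\ker U\ge p-r\ge n$. For $X$ of rank $n$, put $\Pi_X=X^\top(XX^\top)^{-1}X$. Let $\mathcal O$ be the set of such $X$ for which $V=U(I-\Pi_X)$ is non-zero and its columns strictly represent $T$. This set is open. It contains every matrix of rank $n$ with rows in $\ker U$, and is hence non-empty. For $X\in\mathcal O$, the matrix $V^\top V$ is an obstruction.

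Finally, take $\Omega_*=I+tU^\top U\in\mathcal M(T)$. As $t\to\infty$, $\Sigma_*$ converges to the orthogonal projection onto $\ker U$. Hence $X$ converges in distribution to a matrix that lies in $\mathcal O$ almost surely. Since $\mathcal O$ is open, $\mathbf P(X\in\mathcal O)\to1$. ∎

## Appendix B. Proof of Theorem 2

Replacing $u_j$ by $-u_j$ and $\tau_{jl}$ by $-\tau_{jl}$ for all $l$ preserves $r(T)$ and the frustrated triples. We use such sign changes freely.

*Upper bounds.* The union of a maximal family of disjoint frustrated triples meets every frustrated triple, so $\beta\le3\nu$. Now delete $\beta$ variables so that no frustrated triple remains. If at least three variables are left, no pair among them is free. Change signs to make all pairs containing one fixed remaining variable attractive. Since all triples have product one, every remaining pair is then attractive. The corresponding vectors are pairwise obtuse, so $r(T)\ge p-\beta-1$. This is trivial if at most two variables are left. Hence $n_0\le\beta+2$.

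*Lower bound.* Adding a variable $i$ raises $r$ by at most one: represent it by $(0,1)$, and replace each $u_j$ by $(u_j,-\epsilon\tau_{ij})$ for small $\epsilon>0$. Since two variables have $r=1$, this settles the case $\nu=0$. For $\nu\ge1$, it suffices to show that the pattern induced on $q\geq 1$ disjoint frustrated triples has a strict representation in $\mathbb R^{2q-1}$. Indeed, it then follows that
$$r(T)\le2\nu-1+(p-3\nu)=p-\nu-1 .$$

Assign signs to all free pairs so that each chosen triple has product $-1$. After sign changes, all pairs within these triples are repulsive. For $q=1$, use the number $1$ three times.

Suppose that $u_j\in\mathbb R^{2q-1}$ strictly represent the first $q$ triples. After a perturbation, any $2q-1$ of them are linearly independent. Label the next triple $1,2,3$. Call $i\in\{1,2,3\}$ *odd* for an old variable $j$ if $\tau_{ji}$ differs from both other signs in $(\tau_{j1},\tau_{j2},\tau_{j3})$. Each of the $3q$ old variables has at most one odd position. After relabelling, the set $J$ of old variables for which $3$ is odd therefore satisfies $|J|\le q\le2q-1$. Choose $a$ with $\langle a,u_j\rangle=-\tau_{j3}$ for all $j\in J$.

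Let $w_1,w_2$ be a basis of $\mathbb R^2$ with $\langle w_1,w_2\rangle>0$. Represent the new triple by
$$(0,w_1),\qquad(0,w_2),\qquad(\epsilon a,w_1+w_2),$$
whose mutual inner products are positive. Represent the old variable $j$ by $(u_j,\epsilon b_j)$. Its inner products with the new vectors are $\epsilon$ times
$$s_1,\qquad s_2,\qquad s_1+s_2+\langle a,u_j\rangle,$$
where the numbers $s_i=\langle b_j,w_i\rangle$ can be chosen freely. Give $s_i$ the sign $-\tau_{ji}$. If $j\in J$, take $|s_1|=|s_2|=1/4$. Otherwise $\tau_{j3}=\tau_{ji}$ for some $i\in\{1,2\}$, and we take this $|s_i|$ sufficiently large. In both cases the third inner product has the sign $-\tau_{j3}$. For small $\epsilon>0$, the signs among the old variables are preserved. This gives a strict representation in $\mathbb R^{2q+1}$. ∎

## Appendix C. Proof of Proposition 1

We use Gordon's inequality [8], combined with Gaussian concentration, in the following form. Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^p$, and let $w=\mathbf E\sup_{u\in\mathcal T}\langle g,u\rangle$ for $g\sim N(0,I)$. If $w\le\sqrt{n-1}$, the kernel of an $n\times p$ standard Gaussian matrix meets $\mathcal T$ with probability at most $\exp\{-(\sqrt{n-1}-w)^2/2\}$.

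Assume that $\Sigma_*$ has unit diagonal, and let $\Omega$ be an obstruction. Since $\mathbf 1^\top\Omega\mathbf 1\ge0$, its positive entries carry at least half of $\sum_{j,l}|\omega_{jl}|$. These entries lie on the diagonal or on the exception graph. Using the orientation and the Cauchy–Schwarz inequality, we get
$$\sum_j\|\Omega e_j\|_1\le2\sum_j\Big(\omega_{jj}+2\sum_{l:\,j\to l}|\omega_{jl}|\Big)\le2\sqrt{4d+1}\sum_j\|\Omega e_j\| .$$
Hence some non-zero column $v$ satisfies $Xv=0$ and $\|v\|_1\le R\|\Sigma_*^{1/2}v\|$, where $R=2\sqrt{(4d+1)/\lambda}$. So the kernel of the standard Gaussian matrix $X\Sigma_*^{-1/2}$ meets
$$\mathcal T=\{\Sigma_*^{1/2}v:\ \|\Sigma_*^{1/2}v\|=1,\ \|v\|_1\le R\}.$$
For this set, $w\le R\,\mathbf E\|\Sigma_*^{1/2}g\|_\infty\le R\sqrt{2\log(2p)}\le\sqrt{n-1}/2$. The claim follows. ∎

## Appendix D. Proof of Theorem 3(a)

Put $k=d+1$ and $\kappa=\lambda/k$. We may assume that $\Sigma_*$ has unit diagonal and that $n=\lceil(1+\varepsilon)\log(p)/\kappa\rceil$. Then $k+\log p=o(n)$. Put $t^2=(1+\varepsilon/2)\log p$, and fix $\delta\in(0,1/3)$ such that
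$$(1+\varepsilon/2)(1-\delta/2)^2>1,\qquad(1+\varepsilon)(1-3\delta)^2>1+\varepsilon/2.\tag{D.1}$$

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [21, Corollary 5.35]. We use the following consequence.

**(SV)** If $n-k\le a\le n$ and $b\le k$, all singular values are $(1+o(1))\sqrt n$, except with probability $O(p^{-4})$.

*Step 1: reduction to one column.* Write $X=X'+\sqrt\lambda Z$, where $Z$ is standard Gaussian and independent of $X'$, whose rows are $N(0,\Sigma_*-\lambda I)$. Let $N_j$ consist of $j$ and its neighbours in the exception graph. Let $P_j$ project onto the orthogonal complement of the columns of $X'_{N_j}$. Define
$$y_j=\lambda^{-1/2}P_jZ_{N_j}\mathbf 1,\qquad g_{jl}=\langle y_j,x_l\rangle/n .$$
If $\Omega$ is an obstruction, then $\sum_lg_{jl}\omega_{jl}=0$ for each $j$. Exchanging $j$ and $l$ in the terms belonging to attractive pairs, we obtain
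$$0\le2\cdot\mathbf 1^\top\Omega\mathbf 1=\sum_j\Big\{\sum_{l\in N_j}(2-g_{jl})\omega_{jl}-\sum_{l\notin N_j}(2-g_{lj})|\omega_{jl}|\Big\}.$$
The expression in braces is thus non-negative for some non-zero column $v=\Omega e_j$. As $\Omega\succeq0$, we have $v_j>0$. With $N=N_j$, this gives
$$Xv=0,\qquad v_N\ne0,\qquad\sum_{l\notin N}(2-g_{lj})|v_l|\le\sum_{l\in N}(2-g_{jl})v_l.\tag{D.2}$$
It suffices to show, for each fixed $j$, that (D.2) has a solution with probability $o(1/p)$, uniformly in $j$, $T$ and $\Sigma_*$. From now on we discard events of probability $o(1/p)$. In particular, (SV) gives $\max_l\|x_l\|=(1+o(1))\sqrt n$.

*Step 2: separating the weights from the noise.* Put $\theta=\min(\lambda,\delta^2/9)$. Write the $j$th column of $\sqrt\lambda Z$ as $\sqrt\theta\,\gamma+\sqrt{\lambda-\theta}\,\gamma'$, with independent standard Gaussian vectors $\gamma,\gamma'$. Let $\Gamma$ be $Z_N$ with column $j$ replaced by $\gamma$. Let $\widehat X$ be $X'_N$ with column $j$ replaced by $\hat x=x'_j+\sqrt{\lambda-\theta}\,\gamma'$. Then
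$$X_N=\widehat X+\Gamma D^{1/2},$$
where $D$ is diagonal, with entry $\theta$ at $j$ and $\lambda$ elsewhere. The standard Gaussian matrix $\Gamma$ is independent of $\mathcal F=\sigma(X',\gamma',Z_{N^c})$.

Let $l\notin N$, so that $j\notin N_l$. Given $(X',\gamma,\gamma')$, the vector $y_l$ is centred Gaussian with covariance at most $I/\kappa$. By (SV), each $h\in\{x_j,\hat x,\gamma\}$ has $\|h\|^2\le(1+o(1))n$. Hence $\langle y_l,h\rangle/n$ has conditional variance at most $1/t^2$ for large $p$. The Gaussian tail bound, (D.1) and a union bound give
$$g_{lj}\le2-\delta\quad\text{and}\quad\langle y_l,\gamma\rangle/n\le3\qquad\text{for all }l\notin N .$$
Put $\chi_l=\langle y_l,\hat x\rangle/n$ and $b=2-\delta$. The second inequality implies $g_{lj}\le\chi_l+\delta$. Thus, for $l\notin N$,
$$2-g_{lj}\ \ge\ \phi_l:=\begin{cases}\max(\delta,b-\chi_l)&\text{if }N_l\cap N=\emptyset,\\ \delta&\text{otherwise.}\end{cases}\tag{D.3}$$
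The weights $\phi_l$ are $\mathcal F$-measurable.

Normalize a solution of (D.2) so that $w=D^{1/2}v_N$ is a unit vector. By the choice of $P_j$ and (SV),
$$(g_{jl})_{l\in N}=Z_N^\top P_jZ_N\mathbf 1/n=\mathbf 1+e,\qquad\|e\|=o(\sqrt k).$$
The right side of the inequality in (D.2) is therefore $(\mathbf 1-e)^\top D^{-1/2}w$. We have $\|D^{-1/2}\mathbf 1\|^2\le\kappa^{-1}+9\delta^{-2}$ and $\|D^{-1/2}\|\le3/(\delta\sqrt\lambda)$. Since $\kappa\to0$, (D.2) and (D.3) yield
$$\sum_{l\notin N}\phi_l|v_l|\le(1+o(1))\kappa^{-1/2}.\tag{D.4}$$

*Step 3: few weights are small.* We show that
$$\sum_{l\notin N}\exp(-t^2\phi_l^2/2)\le1/4.\tag{D.5}$$
At most $k^2=p^{o(1)}$ indices satisfy $N_l\cap N\ne\emptyset$, and they contribute $o(1)$. The other indices contribute $\Psi^2$, where
$$\Psi=\Big(\sum_{l:\,N_l\cap N=\emptyset}\psi(\chi_l)^2\Big)^{1/2},\qquad\psi(s)=\exp\{-t^2\max(\delta,b-s)^2/4\}.$$
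Condition on $(X',\gamma')$, with $\|\hat x\|^2\le(1+o(1))n$. Since $\max(\delta,b-s)^2\ge3b^2/4-bs$, we have
$$\mathbf E\,\psi(\chi_l)^2\le e^{-3t^2b^2/8}\,\mathbf E\,e^{t^2b\chi_l/2}\le e^{-t^2b^2/4}=o(1/p)$$
by (D.1). Hence $\mathbf E\Psi=o(1)$.

The $\chi_l$ are jointly Gaussian with variances at most one, and each is correlated with at most $k^2$ of them. Their covariance matrix thus has norm at most $k^2$. For large $p$, the Lipschitz constant of $\psi$ is
$$\sup_{s\ge\delta}\ (t^2s/2)\,e^{-t^2s^2/4}\le p^{-\delta^2/4}.$$
So $\Psi$ is a $kp^{-\delta^2/4}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbf P(\Psi>1/4)=o(1/p)$, which proves (D.5).

*Step 4: contradiction.* Condition on $\mathcal F$, and let $P$ project onto the orthogonal complement of the columns of $\widehat X$. By (D.5), the set
$$\mathcal K=\{u\in\mathbb R^n:\ |\langle u,Px_l\rangle|\le t\phi_l\|x_l\|\text{ for all }l\notin N\}$$
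has standard Gaussian measure at least $1/2$. For a fixed unit vector $w$, Gaussian isoperimetry gives $\operatorname{dist}(\Gamma w,\mathcal K)\le\delta\sqrt n$, except with probability at most $e^{-\delta^2n/2}$. The unit sphere of $\mathbb R^N$ has a $\delta$-net of size at most $(3/\delta)^k=e^{o(n)}$. By (SV), $\|\Gamma\|\le2\sqrt n$. Consequently, using (SV) once more,
$$\operatorname{dist}(\Gamma w,\mathcal K)\le3\delta\sqrt n,\qquad\|P\Gamma w\|=(1+o(1))\sqrt n$$
hold simultaneously for all unit vectors $w$.

For a normalized solution of (D.2), the equation $Xv=0$ implies $P\Gamma w=-\sum_{l\notin N}v_lPx_l$. Choose $u\in\mathcal K$ within $3\delta\sqrt n$ of $\Gamma w$. By (D.4),
$$(1-3\delta-o(1))\,n\le\langle u,P\Gamma w\rangle\le t\sum_{l\notin N}\phi_l|v_l|\,\|x_l\|\le(1+o(1))\,t\sqrt{n/\kappa}.$$
Thus $(1-3\delta)^2\kappa n\le(1+o(1))t^2$, which contradicts (D.1). ∎

## Appendix E. Proof of Theorem 3(b)

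We use Rudelson's inequality [15] in the form of [21, Theorem 5.48]: for i.i.d. random vectors $w_1,\dots,w_m$,
$$\mathbf E\Big\|\sum_iw_i\otimes w_i\Big\|\le2m\,\|\mathbf E\,w_1\otimes w_1\|+O(\log2m)\,\mathbf E\max_i\|w_i\|^2.\tag{E.1}$$
The implied constant is absolute. By finite-dimensional projection, (E.1) also holds in a separable Hilbert space.

**Lemma E.1.** *Let $\pi$ be a probability measure on a Euclidean space. Let $H$ be a symmetric kernel with $|H|\le2L$ and $\sup_\xi\int H(\xi,\cdot)^2d\pi\le3L$, whose integral operator on $L^2(\pi)$ has norm at most $\theta$. Let $M=(H(\xi_i,\xi'_l))$ have at most $m$ rows and at most $m$ columns, with all points drawn independently from $\pi$. Then*
$$\mathbf E\|M\|^2\le4m^2\theta^2+O(mL\log2m+L^2\log^22m).$$

*Proof.* Let $G$ be the Gram matrix of the functions $h_l=H(\cdot,\xi_l')\in L^2(\pi)$. Then $\|G\|=\|\sum_lh_l\otimes h_l\|$, and $\mathbf E\,h_l\otimes h_l$ is the square of the integral operator. So (E.1) gives $\mathbf E\|G\|\le2m\theta^2+O(L\log2m)$.

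Given the $\xi'_l$, the rows $w_i$ of $M$ are i.i.d. with second moment matrix $G$. Applying (E.1) again,
$$\mathbf E\|M\|^2\le2m\,\mathbf E\|G\|+O(\log2m)\,\mathbf E\max_i\|w_i\|^2.$$
Given $\xi_i$, the quantity $\|w_i\|^2/(4L^2)$ is a sum of independent variables in $[0,1]$ with total mean at most $3m/(4L)$. Since $e^s\le1+2s$ on $[0,1]$, its exponential has mean at most $e^{3m/(2L)}$. Jensen's inequality now gives $\mathbf E\max_i\|w_i\|^2\le4L^2\log m+6mL$. ∎

**Proof of Theorem 3(b).** We construct an approximate obstruction from a non-negative kernel, and then correct it without changing its signs.

Again put $k=d+1$ and $\kappa=\lambda/k$. Variables outside the cliques are taken to be independent of all others, and an obstruction can be padded with zeros. After decreasing $\varepsilon$, we may therefore assume that $p=mk$ and $n=\lfloor(1-\varepsilon)\log(p)/\kappa\rfloor$. The quantities $n$, $k$ and $1/\kappa$ are all $p^{o(1)}$, and $\log p=o(n)$. Below, $c>0$ denotes a constant that depends only on $\varepsilon$ and may change from line to line.

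*Step 1: the population.* Let $B$ be the orthogonal projection that averages coordinates within each clique, and set
$$\Sigma_*=\lambda B+\mu(I-B),\qquad\mu=\frac{k-\lambda}{k-1}\ge1 .$$
This matrix has unit diagonal and smallest eigenvalue $\lambda$. Its inverse $\mu^{-1}I+(\lambda^{-1}-\mu^{-1})B$ lies in $\mathcal M(T)$.

Each entry of $XBe_j$ has variance $\kappa$, and covariance $\kappa$ with the corresponding entry of $x_j$. Hence we can write
$$XBe_j=\kappa x_j+\sqrt{\kappa(1-\kappa)}\,y_j,$$
where $\xi_j=[x_j,y_j]$ has the standard Gaussian law $\pi$ on $\mathbb R^{n\times2}$. The families $(\xi_j)$ belonging to different cliques are independent.

*Step 2: the kernel.* Fix $\eta\in(0,1)$ with $(1+\eta)^4(1-\varepsilon)<1-\varepsilon/2$. Put
$$\alpha=\kappa^{3/4},\quad a=\alpha+(1+\eta)\kappa,\quad\rho=(1+\eta)\sqrt{\kappa(1-\kappa)},\quad C=\begin{pmatrix}a&\rho\\ \rho&0\end{pmatrix}.$$
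Then $\|C\|^2=(1+o(1))(1+\eta)^2\kappa\to0$. Let $K(\xi,\cdot)$ be the $\pi$-density of $\xi C+W(I-C^2)^{1/2}$, where $W\sim\pi$.

After diagonalizing $C$, the kernel $K$ is a product of $2n$ scalar Mehler kernels $K_\zeta$, with $\zeta$ an eigenvalue of $C$. Each $K_\zeta$ is symmetric and has the Hermite polynomials as eigenfunctions, with eigenvalues $1,\zeta,\zeta^2,\dots$. Thus, for $\xi=[x,y]$ and $\xi'=[x',y']$,
$$K=1+\Lambda+R,\qquad\Lambda(\xi,\xi')=a\langle x,x'\rangle+\rho\langle x,y'\rangle+\rho\langle y,x'\rangle,\tag{E.2}$$
where the integral operator of $R$ has norm $\|C\|^2$.

For $s'=\zeta s+\sqrt{1-\zeta^2}\,w$, we have
$$\log K_\zeta(s,s')=-\tfrac12\log(1-\zeta^2)+\tfrac12\zeta^2(s^2-w^2)+\zeta\sqrt{1-\zeta^2}\,sw .$$
Averaging $K_\zeta(s,s')^\eta$ over $w\sim N(0,1)$ shows that the standard Gaussian integral of $K_\zeta(s,\cdot)^{1+\eta}$ is at most
$$(1-\zeta^2)^{-\eta/2}(1+\eta\zeta^2)^{-1/2}\exp\{\eta(1+\eta)\zeta^2s^2/2\}.$$
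The product of the first two factors is $e^{O(\zeta^4)}$. Let $\mathcal G=\{\xi:\|\xi\|_F^2\le2(1+\eta)n\}$. Multiplying over coordinates gives
$$\int K(\xi,\cdot)^{1+\eta}d\pi\le p^{\eta(1+\eta)^4(1-\varepsilon)+o(1)}\qquad(\xi\in\mathcal G).$$
Also $\pi(\mathcal G^c)\le e^{-cn}$, so all $\xi_j$ lie in $\mathcal G$ with probability tending to one.

Set $L=p^{1-\varepsilon/2}$. Let $\bar K=\min(K,L)$ on $\mathcal G\times\mathcal G$, and $\bar K=0$ elsewhere. By the choice of $\eta$, every $\xi\in\mathcal G$ satisfies
$$\int(K-\bar K)(\xi,\cdot)\,d\pi\le L^{-\eta}\int K(\xi,\cdot)^{1+\eta}d\pi+L\pi(\mathcal G^c)\le p^{-c},\qquad\int\bar K(\xi,\cdot)^2d\pi\le L.\tag{E.3}$$
Let $Q_{jl}=\bar K(\xi_j,\xi_l)$ if $j$ and $l$ lie in different cliques, and $Q_{jl}=0$ otherwise. Define
$$\Omega_0=\alpha I+(1+\eta)B-\frac\eta p\mathbf 1\mathbf 1^\top-\frac1pQ .$$
Its entries are at least $1/k$ within cliques, and at most $-\eta/p$ between cliques.

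*Step 3: $X\Omega_0$ is small.* We have
$$X\Omega_0e_j=ax_j+\rho y_j-\frac\eta pX\mathbf 1-\frac1p\sum_lQ_{jl}x_l,\qquad\int K(\xi_j,\xi')\,x'\,d\pi(\xi')=ax_j+\rho y_j .$$
For $\xi_j\in\mathcal G$, we also have $\int K(\xi_j,\xi')\|x'\|^2d\pi(\xi')\le2n$. By (E.3) and the Cauchy–Schwarz inequality, replacing $K$ by $\bar K$ changes the displayed integral by at most $p^{-c}$ in norm.

Condition on the clique of $j$. Split $\sum_lQ_{jl}x_l$ into $k$ sums according to the position of $l$ within its clique. Each sum has $m-1$ i.i.d. terms, whose coordinates are bounded by $2L\sqrt n$ and have second moments at most $4nL$. By Bernstein's inequality, each coordinate of each of the $k$ averages lies within $p^{-\varepsilon/4+o(1)}$ of its mean, except with probability $p^{-3}$. There are $pkn$ such coordinates in all. Finally, $(m-1)k/p=1-1/m$ and $\mathbf E\|X\mathbf 1/p\|^2=n\lambda/p$. Hence, with probability tending to one,
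$$\max_j\|X\Omega_0e_j\|\le p^{-c}.\tag{E.4}$$

*Step 4: $\Omega_0$ is positive definite on $\ker X$.* Let $H=\bar K-1-\Lambda$ on $\mathcal G\times\mathcal G$, and $H=0$ elsewhere. By (E.2), (E.3) and Schur's test, its operator norm is at most $\|C\|^2+p^{-c}=O(\kappa)$. On $\mathcal G\times\mathcal G$ we have $|1+\Lambda|\le1+4n\|C\|\le n$. So $H$ satisfies the hypotheses of Lemma E.1 with $\theta=O(\kappa)$. Since $L=p^{1-\varepsilon/2}$, the bound of that lemma is $O(m^2\kappa^2)$.

Let $\mathbf H$ have entries $H(\xi_j,\xi_l)$ between cliques and zeros within cliques. Colour the cliques red or blue independently and uniformly. Then $\mathbf H$ is four times the average, over colourings, of its part with red rows and blue columns. For a fixed colouring, split this part into $k^2$ submatrices according to the positions of the row and the column within their cliques. Lemma E.1 applies to each submatrix. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Therefore
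$$\mathbf E\|\mathbf H\|=O(km\kappa)=o(p\alpha).$$

When all $\xi_j\in\mathcal G$, we can write
$$Q=\mathbf 1\mathbf 1^\top+\mathbf\Lambda+\mathbf H-\Delta,$$
where $\mathbf\Lambda=(\Lambda(\xi_j,\xi_l))$ and $\Delta$ is the within-clique part of $\mathbf 1\mathbf 1^\top+\mathbf\Lambda$. Note that $\|\Delta\|\le kn=o(p\alpha)$. If $Xv=0$, then $v^\top\mathbf\Lambda v=0$ by (E.2). Moreover, $B\succeq\mathbf 1\mathbf 1^\top/p$. By Markov's inequality, with probability tending to one,
$$v^\top\Omega_0v\ge\Big(\alpha-\frac{\|\mathbf H\|+\|\Delta\|}p\Big)\|v\|^2\ge\frac\alpha2\|v\|^2\qquad\text{for all }v\in\ker X.\tag{E.5}$$

*Step 5: correction.* Put $\Pi=X^\top(XX^\top)^{-1}X$ and $\Omega=(I-\Pi)\Omega_0(I-\Pi)$. Then $X\Omega=0$. By (E.5) and $n<p$, the matrix $\Omega$ is positive semidefinite and non-zero.

Since $\Sigma_*\succeq\lambda I$, the singular value bound quoted in Appendix D gives $XX^\top\succeq(\lambda p/2)I$ with probability tending to one. Also $\|x_j\|^2\le4n$ for all $j$. The entries of $\Pi$ are thus at most $p^{-1+o(1)}$ in absolute value. By (E.4), those of $\Pi\Omega_0$ are at most $p^{-1-c+o(1)}$, and hence so are those of $\Pi\Omega_0\Pi$. It follows that every entry of
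$$\Omega-\Omega_0=-\Pi\Omega_0-\Omega_0\Pi+\Pi\Omega_0\Pi$$
is $o(1/p)$, uniformly. So $\Omega$ is positive within cliques and negative between them. It is an obstruction, and Lemma A.1 completes the proof. ∎
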